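\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eo}{\mathbf{e}_1}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Contrast nine and spurious minimizers]{Contrast nine is the threshold for spurious minimizers in $H^1$ output least-squares identification of a scalar diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R30, 49N45, 65J20, 90C26}

\begin{abstract}
We consider the identification of a scalar diffusion coefficient in a pure Neumann or a Dirichlet problem on a bounded Lipschitz domain of dimension at least two. The coefficient satisfies $0\le c_1\le a\le c_2$ and a total variation bound, and the misfit is the $L^2$ norm of the gradient of the residual. The state equation carries the data-driven elliptic regularization of Clason, Khan, Sama, and Tammer, with a parameter $\epsilon\ge0$ such that $c_1+\epsilon>0$. We prove that the local minimizers of the output least-squares objective are global for all exact data if and only if $c_2+\epsilon\le 9(c_1+\epsilon)$. If this inequality is strict, arbitrary solutions of the optimality system converge along subsequences to solutions of the inverse problem as the noise and the penalty vanish, with $\epsilon$ fixed. If it fails, we construct smooth exact data with arbitrarily many non-global local minimizers. These persist under small noise, a small penalty, and small changes of $\epsilon$.
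\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Convergence theorems for regularized coefficient identification usually concern global minimizers, whereas descent methods find solutions of an optimality system. Clason, Khan, Sama, and Tammer \cite{CKST} study two objectives for noncoercive variational problems. The modified output least-squares objective, which goes back to \cite{Kno,GK}, is convex, so the distinction does not arise. For the output least-squares (OLS) objective, \cite[Theorem~3.5]{CKST} gives convergence of global minimizers and an optimality condition that is only necessary. We determine how far this result can be extended to local minimizers in the diffusion problem that motivates it.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. The weak form of $-\dv(a\nabla u)=f$ is
\begin{equation}\label{VP}
T(a,u,v):=\int_\Omega a\nabla u\cdot\nabla v=m(v),\quad\text{for every } v\in V.
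\end{equation}
For the noncoercive pure Neumann problem we take $V=H^1(\Omega)$ with
\[
\langle u,v\rangle_V=\int_\Omega\nabla u\cdot\nabla v+\int_\Omega u\int_\Omega v .
\]
For the Dirichlet problem we take $V=H^1_0(\Omega)$ and omit the last term. A \emph{load} is a functional $m\in V^*$, with $m(1)=0$ in the Neumann case. We write $\|\cdot\|$ for the $L^2$ norm and add the domain as a subscript when needed. Given $0\le c_1<c_2$ and $0<c_3<\infty$, the admissible set is
\[
A=\{a\in L^\infty(\Omega)\mid c_1\le a\le c_2\ \text{a.e.},\ \TV(a)\le c_3\}.
\]
This is the set in \cite[(3.15)]{CKST}, except that we allow $c_1=0$. It is convex, and compact in $L^1(\Omega)$. A load $m$ and a measurement $z\in V$ are \emph{exact data} if $m=T(a^\dagger,z,\cdot)$ for some $a^\dagger\in A$.

When the solution of \eqref{VP} is not unique, \cite[Theorem~3.5]{CKST} measures the misfit in $V$ and uses the regularized equation
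\begin{equation}\label{RVP}
T(a,u,v)+\epsilon\langle u-z,v\rangle_V=m(v),\quad\text{for every } v\in V.
\end{equation}
We assume throughout that $\epsilon\ge0$ and $c_1+\epsilon>0$. In the Neumann case, \eqref{RVP} implies $\int_\Omega u=\int_\Omega z$ if $\epsilon>0$. If $\epsilon=0$, we impose this equality, which selects the solution closest to $z$. In all cases we obtain a unique state $u(a)$, and
\begin{equation}\label{state}
\int_\Omega(a+\epsilon)\nabla u(a)\cdot\nabla v=m(v)+\epsilon\int_\Omega\nabla z\cdot\nabla v,\quad\text{for every } v\in V.
\end{equation}
The OLS objective and the \emph{contrast} are
\[
J(a)=\tfrac12\|u(a)-z\|_V^2=\tfrac12\|\nabla(u(a)-z)\|^2,\qquad K=\frac{c_2+\epsilon}{c_1+\epsilon}.
\]
We put $\mu=K-1$. We will use the following standard consequences of the Neumann series and the energy estimate (compare \cite{GK} and \cite[Theorem~3.1]{CKST}).

\begin{lemma}\label{lem:std}
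The map $a\mapsto u(a)$ is real analytic on an $L^\infty$-neighborhood of $A$, and
\[
\int_\Omega(a+\epsilon)\nabla(Du(a)h)\cdot\nabla v=-T(h,u(a),v),\quad\text{for every } v\in V.
\]
For $a,b\in A$ we have $(c_1+\epsilon)\|u(a)-u(b)\|_V\le\|(a-b)\nabla u(a)\|$. In particular, the map is continuous on $A$ for the $L^1$ topology.
\end{lemma}

For a penalty parameter $\kappa\ge0$, we call $a\in A$ \emph{stationary} if
\begin{equation}\label{OC}
DJ(a)(b-a)\ge\kappa\,(\TV(a)-\TV(b)),\quad\text{for every } b\in A.
\end{equation}
This is the optimality system of \cite[Theorem~3.5]{CKST} with the adjoint state eliminated. Every $L^1$-local minimizer of $J+\kappa\TV$ on $A$ is an $L^\infty$-local minimizer, and every $L^\infty$-local minimizer is stationary. A local minimizer that is not global is called \emph{spurious}.

The usual way to exclude spurious minimizers is to restrict the nonlinearity. By Lemma~\ref{lem:std} and the energy estimate,
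\[
\|u(b)-u(a)-Du(a)(b-a)\|_V\le(K-1)\|u(b)-u(a)\|_V .
\]
This is a tangential cone condition in the sense of \cite{HNS}, and it excludes spurious minimizers for exact data when $K<2$. A weaker sufficient condition is $\langle Du(a)(b-a),u(b)-u(a)\rangle_V\ge0$; see Kindermann \cite{Kin}, and \cite{HMR} for a related idea in system identification. In our problem this condition is the positivity of a Jordan product $PQ+QP$ of two operators with spectra in $[1,K]$. For general symmetric matrices, Strang's sharp bound \cite{Str} guarantees this positivity up to $K=3+2\sqrt2$. We use the additional structure of scalar coefficients.

Chavent and Kunisch \cite{CK} analyze the stability of the planar OLS problem with an $H^1$ observation. For problems with finitely many unknowns and measurements, Harrach exhibits spurious minimizers numerically \cite{Har1} and excludes further stationary points near the solution \cite{Har2}, and \cite{APPW} examines the radial Calder\'on problem. We know of no earlier determination of the contrast at which spurious minimizers appear for scalar coefficients.

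We obtain the following results.
\begin{enumerate}
\item If $K\le9$, then $J$ has no spurious minimizer for any exact data. If $K<9$, then every stationary point for noisy data obeys an explicit error bound. Stationary points therefore converge along subsequences to solutions of the inverse problem, without letting $\epsilon$ tend to zero.
\item If $K>9$, then for every $\Omega$ and every $c_3$ there are smooth exact data with arbitrarily many spurious minimizers. They are $L^1$-local minimizers over the whole set $A$, and they survive uniformly small lower semicontinuous perturbations of $J$.
\item Hence the regularization \eqref{RVP} removes spurious minimizers for all exact data precisely when $\epsilon\ge(c_2-9c_1)/8$. If $c_2>9c_1>0$, the convergence statement of \cite[Theorem~3.5]{CKST}, in which $\epsilon\to0$, does not extend to local minimizers.
\end{enumerate}

Most of the work concerns (ii). A negative Jordan product only shows that $J$ can increase in the direction of the true coefficient. A local minimizer has to resist all admissible variations, including large changes on small sets. Our construction borrows layered fields and the localized div--curl argument from homogenization \cite{Tar}. It also uses an elementary approximate form of Alberti's observation \cite{Alb} that a gradient can be prescribed outside a small set.

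Section~\ref{sec:below} proves (i). Section~\ref{sec:barrier} establishes a local inequality, which Section~\ref{sec:trap} uses to build a compactly supported example. Section~\ref{sec:above} proves (ii) and (iii), and Section~\ref{sec:end} discusses the scope of the results.

\section{Stationary Points below the Threshold}\label{sec:below}

The number nine comes from the following inequality.

\begin{lemma}\label{lem:angle}
Let $\Pi$ be an orthogonal projection in $L^2(\Omega)^d$, let $\Pi E=E$, and let $p,q:\Omega\to[1,K]$ be measurable. Then
\[
\int_\Omega\Pi(pE)\cdot\Pi(qE)\ge\gamma\|E\|^2,\qquad \gamma:=\frac{(K-1)(9-K)}{16}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\|X\|^2-\|Y\|^2$, where $X=\frac12\Pi((p+q)E)$ and $Y=\frac12\Pi((p-q)E)$. Put $c=\mu/4$. Since $\|X-cE\|^2\ge0$ and $\Pi$ is a contraction,
\[
\|X\|^2-\|Y\|^2\ge\int_\Omega\Big(c(p+q)-c^2-\tfrac14(p-q)^2\Big)|E|^2 .
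\]
We have $p+q\ge2+|p-q|$ and $\frac14(p-q)^2\le c|p-q|$. The bracket is therefore at least $2c-c^2=\gamma$.
\end{proof}

\begin{theorem}\label{thm:below}
Let $(m^\dagger,z^\dagger)$ be exact data with coefficient $a^\dagger\in A$.
\begin{enumerate}
\item Suppose that $K\le9$ and $(m,z)=(m^\dagger,z^\dagger)$. Then the nonempty sublevel sets of $J$ in $A$ are star-shaped about $a^\dagger$, and $J$ vanishes at each of its $L^\infty$-local minimizers on $A$.
\item Suppose that $K<9$, that $m$ is a load with $\|m-m^\dagger\|_{V^*}\le\nu$, and that $\|z-z^\dagger\|_V\le\delta$. Then every solution $a$ of \eqref{OC} satisfies
\begin{equation}\label{bound}
\frac{\gamma}{K^2}J(a)+\kappa\TV(a)\le\frac1{2\gamma}\Big(\frac{\nu+c_2\delta}{c_1+\epsilon}\Big)^2+\kappa\TV(a^\dagger).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both parts together, with $\nu=\delta=0$ in (i). Fix $a\in A$ and put
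\[
q=\frac{a+\epsilon}{c_1+\epsilon},\qquad p=\frac{a^\dagger+\epsilon}{c_1+\epsilon},\qquad \varrho=\frac{m-T(a^\dagger,z,\cdot)}{c_1+\epsilon}.
\]
Then $|\varrho(v)|\le\varrho_0\|\nabla v\|$ with $\varrho_0=(\nu+c_2\delta)/(c_1+\epsilon)$. For $u=u(a)$, equation \eqref{state} becomes
\[
\int_\Omega q\nabla u\cdot\nabla v=\int_\Omega p\nabla z\cdot\nabla v+\varrho(v).
\]
Let $\Pi$ be the orthogonal projection onto $\nabla V$, and let $w\in V$ solve the adjoint equation $\Pi(q\nabla w)=\nabla(u-z)$. The field $E=\nabla w$ satisfies $2J(a)\le K^2\|E\|^2$. Lemmas~\ref{lem:std} and~\ref{lem:angle} give
\begin{equation}\label{radial}
\begin{aligned}
DJ(a)(a-a^\dagger)&=\int_\Omega(p-q)\nabla u\cdot E=\int_\Omega p\nabla(u-z)\cdot E-\varrho(w)\\
&=\int_\Omega\Pi(pE)\cdot\Pi(qE)-\varrho(w)\ge\gamma\|E\|^2-\varrho_0\|E\|.
\end{aligned}
\end{equation}

In (i), this shows that $t\mapsto J(a^\dagger+t(a-a^\dagger))$ is nondecreasing on $[0,1]$. The function is analytic and vanishes at $t=0$. If $J(a)>0$, it is therefore strictly increasing, and $a$ is not a local minimizer.

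In (ii), take $b=a^\dagger$ in \eqref{OC}, and combine \eqref{radial} with $\varrho_0\|E\|\le\frac\gamma2\|E\|^2+\varrho_0^2/(2\gamma)$.
\end{proof}

\begin{corollary}\label{cor:conv}
Fix $\epsilon$ with $K<9$. Let the loads and measurements $(m_n,z_n)$ converge in $V^*\times V$ to exact data $(m^\dagger,z^\dagger)$, let $\kappa_n\to0$, and let $a_n$ be any corresponding stationary points. Then $\{a_n\}$ has an $L^1$-convergent subsequence, and every such limit $\bar a$ satisfies $T(\bar a,z^\dagger,\cdot)=m^\dagger$.
\end{corollary}

\begin{proof}
The set $A$ is compact. By \eqref{bound}, the states $u_n$ satisfy $u_n-z_n\to0$, and hence $u_n\to z^\dagger$ in $V$. We can therefore pass to the limit in \eqref{RVP}.
\end{proof}

\section{A Local Barrier Inequality}\label{sec:barrier}

From now on $K>9$, so that $\mu>8$, and we put $\theta=2/\sqrt\mu<1$. In the next lemma, $G$ and $E$ stand for the gradients of the state and of the adjoint state in a region where the coefficient is at one of its bounds. Only the change of the state is assumed small. The change of the coefficient may be large in $L^\infty$.

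\begin{lemma}\label{lem:barrier}
Let $D\subset\R^d$ be bounded, open, and convex, and let $(q,\sigma)$ be either $(1,-1)$ or $(K,1)$. Let $E=\alpha\eo$ and $G=\sigma(g,G')$ be Lipschitz fields on $\overline D$, where $G'$ has $d-1$ components. Assume that
\begin{equation}\label{cell}
\alpha>0,\quad g>0,\quad |G'|\le\theta g\quad\text{on }\overline D,\qquad\quad g>2\mu\alpha\quad\text{on }\partial D.
\end{equation}
Then there is $r_D>0$ with the following property. If $b:D\to[1,K]$ is measurable, $h=b-q$, and $v\in H^1(D)$ satisfies
\[
\dv(b\nabla v+hG)=0\ \text{ in } D,\qquad\|\nabla v\|_D\le r_D,
\]
then
\begin{equation}\label{barrier}
\int_D\Big(-hE\cdot(G+\nabla v)+\tfrac14|\nabla v|^2\Big)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We first prove a pointwise inequality. Since $h=-\sigma|h|$, we have $-hE\cdot G=|h|\alpha g$. Put $\lambda=\alpha/g$ and, for $Y\in\R^d$,
\[
F_0(Y)=|h|\alpha g-hE\cdot Y+\tfrac18|Y|^2,\qquad F_1(Y)=F_0(Y)+\lambda(bY+hG)\cdot Y.
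\]
Completing the square gives $F_0\ge|h|\alpha(g-2\mu\alpha)$. In $F_1$ we drop $\frac18|Y|^2$ and complete the square to obtain
\[
F_1\ge|h|\alpha g-\frac{h^2|\lambda G-E|^2}{4\lambda b}
\ge|h|\alpha g\Big(1-\frac{|h|}{4b}\big((\sigma-1)^2+\theta^2\big)\Big).
\]
We have $|h|/b\le\mu$ if $\sigma=1$, and $|h|/b\le\mu/K$ if $\sigma=-1$. As $\theta^2=4/\mu$, it follows that $F_1\ge0$ in both cases.

By \eqref{cell}, the set $\{g\le2\mu\alpha\}$ is a compact subset of $D$. Choose $\chi\in C_c^\infty(D;[0,1])$ equal to one on it, and put $\Lambda=\chi\lambda$. This Lipschitz function does not depend on $b$, and
\begin{equation}\label{pointwise}
F_0(Y)+\Lambda(bY+hG)\cdot Y=(1-\chi)F_0(Y)+\chi F_1(Y)\ge0.
\end{equation}

Suppose that the lemma fails. Then there are $b_n$, $h_n$, and $v_n$ with $t_n:=\|\nabla v_n\|\to0$ for which the integral $I_n$ in \eqref{barrier} is negative. Necessarily $t_n>0$. Since $\alpha g$ has a positive lower bound, $I_n<0$ gives $\|h_n\|_{L^1}\le Ct_n\|h_n\|$. Together with $\|h_n\|^2\le\mu\|h_n\|_{L^1}$, this yields
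\[
\|h_n\|=O(t_n),\qquad\|h_n\|_{L^1}=O(t_n^2).
\]
Hence $h_n/t_n\rightharpoonup0$ in $L^2$. Since $h_n$ is uniformly bounded, we also have $\|h_nX\|\to0$ for every fixed $X\in L^2(D)^d$.

We normalize $v_n$ to have mean zero. Along a subsequence, $v_n/t_n$ converges to some $\hat v$, weakly in $H^1(D)$ and strongly in $L^2(D)$. Dividing the equation for $v_n$ by $t_n$ and passing to the limit shows that $\Delta\hat v=0$. Put $y_n=v_n-t_n\hat v$ and $Y_n=\nabla y_n$. Then
\[
\|y_n\|=o(t_n),\qquad\|Y_n\|^2\le t_n^2+o(t_n^2),\qquad\dv(b_nY_n+h_nG+t_nh_n\nabla\hat v)=0.
\]
Testing the last equation with $\Lambda y_n\in H_0^1(D)$ gives
\begin{align*}
\int_D\Lambda(b_nY_n+h_nG)\cdot Y_n
&=-\int_Dy_n\nabla\Lambda\cdot(b_nY_n+h_nG)\\
&\quad-t_n\int_Dh_n\nabla\hat v\cdot\nabla(\Lambda y_n)=o(t_n^2).
\end{align*}
By \eqref{pointwise}, we conclude that $\int_DF_0(Y_n)\ge o(t_n^2)$, where $F_0$ is formed with $h_n$. Therefore
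\[
I_n=\int_DF_0(Y_n)-t_n\int_Dh_nE\cdot\nabla\hat v+\tfrac14t_n^2-\tfrac18\|Y_n\|^2\ge\tfrac18t_n^2+o(t_n^2),
\]
which contradicts $I_n<0$.
\end{proof}

\section{A Compactly Supported Construction}\label{sec:trap}

This section proves the following proposition. In it, $(p,z_*)$ plays the role of the true coefficient and the measurement, and $(q,u_*)$ that of a wrong coefficient and its state.

\begin{proposition}\label{prop:trap}
Let $d\ge2$ and $K>9$. There are constants $\ell>0$ and $0<r\le\ell/4$ with the following property. For every $\tau>0$ there exist a ball $B\subset\R^d$, functions $u_*,z_*\in C_c^\infty(B)$, and measurable $p,q:\R^d\to[1,K]$ equal to one outside a compact subset of $B$, such that:
\begin{enumerate}
\item $\big|\,\|\nabla(u_*-z_*)\|-\ell\,\big|\le\tau$.
\item $\big|\int_B(q\nabla u_*-p\nabla z_*)\cdot\nabla v\big|\le\tau\|\nabla v\|_B$ for every $v\in H^1(B)$.
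\item If $b:B\to[1,K]$ is measurable, and $v\in H^1(B)$ satisfies $\|\nabla v\|_B\le r$ and $\dv(b\nabla(u_*+v)-q\nabla u_*)=0$ in $B$, then
\[
\int_B\nabla(u_*-z_*)\cdot\nabla v\ge-\tfrac14\|\nabla v\|_B^2-\tau .
\]
\end{enumerate}
\end{proposition}

We build the adjoint state first. We then define the state on finitely many cells, where $p$ and $q$ are at opposite bounds and Lemma~\ref{lem:barrier} applies. Outside the cells, the problem reduces to a sign condition on a divergence-free field. That field exists because of a single flux inequality, which is where $K>9$ is needed.

We use two standard facts; see \cite[Chapter~III]{Gal}.
\begin{enumerate}[label=(F\arabic*)]
\item In $L^2(\R^d)^d$, the closure of $\nabla C_c^\infty(\R^d)$ and the closure of the divergence-free $C_c^\infty$ fields are orthogonal complements. In this section $\Pi$ denotes the projection onto the first space. For compactly supported $X$ we have $\Pi X=\nabla(\Gamma*\dv X)$, where $\Gamma$ is the fundamental solution of $\Delta$.
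\item If $U$ is open and connected, and $f\in L^2$ has compact support in $U$ and integral zero, then $f$ is the divergence of an $L^2$ field with compact support in $U$.
\end{enumerate}

\subsection{The Adjoint State}

For $0<\eta<1$, choose $\alpha\in C^\infty([-1,1])$ with
\[
0<\alpha\le1,\qquad\alpha(\pm1)\le\mu^{-2},\qquad M:=\int_{-1}^1\alpha\ge2-\eta .
\]
Put $P=2+M/3+2\eta$ and $j=\mu M/(2P)$. As $\eta\to0$, we have $j\to3\mu/8$. Since
\[
\tfrac3{16}\mu^2-(K+3)=\tfrac1{16}(3\mu+8)(\mu-8)>0,
\]
we can fix $\eta$ and $\alpha$ such that
\begin{equation}\label{gain}
K+3+\eta<\tfrac12(1-\eta)\mu j .
\end{equation}

Let $W_0$ be the following continuous function on $\R$. It rises from $0$ to $M$ on $[-1,1]$ with derivative $\alpha$, equals $M$ on $[1,1+\eta]$, then falls to $0$ with derivative $-3$, and vanishes elsewhere. Let $L$ be a large parameter, let $n=2\lceil L^2\rceil$, and put
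\[
W(x_1)=\sum_{i=1}^nW_0(x_1-iP).
\]
The graph of $W$ consists of $n$ \emph{ridges}. Each has a rising slope, a flat top, and a falling slope, and consecutive ridges are separated by flat \emph{valleys} of length $\eta$. Let $I_i=(iP-1,iP+1)$ be the $i$th rising slope and $s_i$ the midpoint of the $i$th top. Until $L$ is fixed, constants are independent of $L$.

Write $x=(x_1,y)\in\R\times\R^{d-1}$ and $\varphi(t)=(M-t_+)_+$. We cut off the ridges laterally and join their tops along the axis by setting
\begin{align*}
w_0(x)&=\min\{W(x_1),\varphi(|y|-L)\},\\
w(x)&=\begin{cases}\max\{w_0(x),\varphi(|y|-1)\}&\text{if } s_1\le x_1\le s_n,\\ w_0(x)&\text{otherwise.}\end{cases}
\end{align*}
The function $w$ is Lipschitz and compactly supported, and $w(x)=W(x_1)$ for $M+1<|y|<L$. Put $E=\nabla w$. Almost everywhere, either $E=0$ or $\min\alpha\le|E|\le3$.

Let $U_M$ and $U_0$ be the interiors of $\{w=M\}$ and $\{w=0\}$. The set $U_M$ is connected, because the tube $(s_1,s_n)\times\{|y|<1\}$ joins all the tops. The set $U_0$ is connected, because every valley opens into the exterior of the cylinder that encloses the ridges, and this exterior is connected for $d\ge2$.

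\subsection{The State on the Cells}

Let $v_0$ be the volume of the unit ball in $\R^{d-1}$. Fix open convex polytopes
\[
\omega'\Subset\omega\Subset\{|y|<1,\ y_1>0\},\qquad|\omega'|\ge\tfrac12(1-\eta)v_0 .
\]
For $d=2$ these are intervals. Define
\[
R^+=\bigcup_{i=1}^nI_i\times(-1)^iL\omega,\qquad
R^-=\bigcup_{L^{3/2}\le i\le n-L^{3/2}}I_i\times(-1)^{i+1}L\omega' ,
\]
and $R=R^+\cup R^-$. The products in these unions are the \emph{cells}, and their closures are disjoint. Put $\sigma=\pm1$ on $R^\pm$ and
\[
q_0=1+\mu\one_{R^+},\qquad p_0=1+\mu\one_{R^-},\qquad F=\Pi(q_0E),\qquad\Sigma=q_0E-F .
\]
The field $\Sigma$ is divergence-free. Near the closure of a cell of $R^-$ it equals $E-F$, so there it is the gradient of a harmonic function.

\begin{lemma}\label{lem:field}
We have $\sup_{R^-}|\Sigma-j\eo|=O(L^{-1/2})$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Since $\Pi E=E$, we have $\Sigma=X-\Pi X$, where
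\[
X=\mu\one_{R^+}E=\sum_\pm\phi_\pm(x_1)\one_{\pm L\omega}(y)\,\eo .
\]
Here $\phi_+$ equals $\mu W'$ on the rising slopes with even index and vanishes elsewhere, and $\phi_-$ is defined likewise for odd index. Divide $I=[P-1,(n+1)P-1]$ into intervals of length $2P$. On each of them, $\phi_\pm$ has mean $j$. Hence $\phi_\pm=j\one_I+\Phi_\pm'$, where $\Phi_\pm$ is Lipschitz, supported in $I$, and bounded by $2\mu$. The points of $R^-$ lie in $I\times(L\omega\cup-L\omega)$. Their distance from the ends of this set is at least $cL^{3/2}$, and their distance from its lateral boundary is at least $cL$.

First consider $X_0=j\one_{I\times(L\omega\cup-L\omega)}\eo$. Its divergence is a measure of total variation $O(L^{d-1})$ on the two ends. By (F1), on $R^-$ we have $X_0-\Pi X_0=j\eo+O(L^{-(d-1)/2})$.

The two remaining parts of $X$ have the form $X_1=(\partial_1\Psi)\eo$ with $\Psi=\Phi_\pm\one_{\pm L\omega}$. In the sense of distributions,
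\[
\Pi X_1=\nabla(\partial_1^2\Gamma*\Psi)=\nabla\Psi-\sum_{k=2}^d\nabla\partial_k\Gamma*\partial_k\Psi .
\]
Near $R^-$ we have $\nabla\Psi=X_1$. For $k\ge2$, the derivative $\partial_k\Psi$ is a surface measure with bounded density on $I\times\partial(\pm L\omega)$. Thus, on $R^-$,
\[
|X_1-\Pi X_1|\le CL^{d-2}\int_\R(c^2L^2+t^2)^{-d/2}\,dt=O(L^{-1}).\qedhere
\]
\end{proof}

Consider a cell $D=I_i\times\omega_D$ and write $s=x_1-iP$. Let $\ell_1,\ell_2,\dots$ be the signed distances to the hyperplanes that contain the facets of $\omega_D$, taken positive in $\omega_D$. Put $k=\arctan\theta$, $C_0=2\mu^2/\cos k$, and
\[
\psi(y)=\sum_l\exp(-k\ell_l(y)),\qquad H(x)=(K+\eta)x_1+\frac{C_0}{k}\sin(ks)\,\psi(y).
\]
Then $\Delta\psi=k^2\psi$ and $|\nabla\psi|\le k\psi$, and $\psi\ge1$ on $\partial\omega_D$. We define $u_0$ on each cell, up to a constant, by
\begin{equation}\label{u0}
\sigma\mu\nabla u_0=\nabla H-KE+\mu\one_{R^-}(\Sigma-j\eo).
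\end{equation}
On $D$, the right-hand side is the gradient of a function that extends smoothly to a neighborhood of $\overline D$.

\begin{lemma}\label{lem:cells}
For large $L$, the hypotheses of Lemma~\ref{lem:barrier} hold on every cell, with $q=q_0$, $E=\nabla w$, and $G=\nabla u_0$.
\end{lemma}

\begin{proof}
On the cell, $E=\alpha(s)\eo$. By Lemma~\ref{lem:field}, the last term of \eqref{u0} has modulus at most $\theta\eta/2$ for large $L$. Writing $\sigma\nabla u_0=(g,G')$, we obtain
\[
\mu g\ge\frac\eta2+K(1-\alpha)+2\mu^2\psi,\qquad\mu|G'|\le\theta\Big(\frac\eta2+2\mu^2\psi\Big).
\]
Hence $g>0$ and $|G'|\le\theta g$. On the lateral boundary we have $\psi\ge1\ge\alpha$, and at $s=\pm1$ we have $K(1-\alpha)\ge2\ge2\mu^2\alpha$. In both cases $g>2\mu\alpha$.
\end{proof}

\subsection{Balancing the Flux}

\begin{lemma}\label{lem:flux}
For large $L$ there is a divergence-free field $\Xi\in L^2(\R^d)^d$ such that
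\begin{equation}\label{Xi}
\Xi=\nabla H-\mu j\one_{R^-}\eo\ \text{ on } R,\qquad\quad\Xi\cdot E\ge|E|^2\ \text{ a.e. outside } R .
\end{equation}
\end{lemma}

\begin{proof}
Call a bounded, compactly supported field $Z$ \emph{admissible} if $\dv Z$ is a bounded function with compact support in $U_0\cup U_M$. Its \emph{flux} is $-\int_{U_M}\dv Z$. We first obtain \eqref{Xi} for a sum of admissible fields of four kinds.

For each slope, let $\zeta(x_1)\in[0,1]$ be a smooth cutoff that equals one near the closed slope and is supported within distance $\eta/4$ of it. Let $L$ be so large that the closed unit neighborhoods of $L\omega$ and $-L\omega$ are disjoint and lie in $\{4<|y|<L-1\}$.

\smallskip
(a) \emph{Slopes.} Let $Q=\{|y|<L-\frac12\}$ for the first and the last of the $2n$ slopes, and $Q=\{M+\frac32<|y|<L-\frac12\}$ for the others. Take $(K+\eta)\zeta\one_Q\eo$ for each rising slope and $-3\zeta\one_Q\eo$ for each falling slope. Each of these fields satisfies $Z\cdot E\ge|E|^2$ on its support. Their total flux is at most $nv_0L^{d-1}(K+3+\eta)$.

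\smallskip
(b) \emph{Cells of $R^-$.} For each cell $D\subset R^-$, take $-\mu j\zeta\one_{\omega_D}\eo$. Outside $D$, the field $E$ vanishes on its support. The total flux of these fields is at most
\[
-\tfrac12(1-\eta)\mu j\,v_0L^{d-1}(n-2L^{3/2}-1).
\]

\smallskip
(c) \emph{Lateral layers of the cells.} For each cell $D$, put
\[
Y(y)=(1-\dist(y,\omega_D))_+\nabla\psi(y),\qquad\omega_D^{\circ}=\{0<\dist(y,\omega_D)<1\},
\]
and take
\[
Z=C_0\zeta\,\Big(\frac{\cos(ks)}{k^2}\dv_yY,\ \frac{\sin(ks)}{k}\,Y\Big)+C_1\zeta\one_{\omega_D^\circ}\eo .
\]
This field is divergence-free where $\zeta$ is constant, and it equals $\nabla H-(K+\eta)\eo$ on $D$. It vanishes on the other cells. On $\omega_D^\circ$ we have $\ell_l\ge-1$, so $\dv_yY$ is bounded independently of $L$. A fixed large $C_1$ therefore gives $Z\cdot E\ge0$ outside $D$. Since $\int\dv_yY\,dy=0$, the flux is $C_1|\omega_D^\circ|=O(L^{d-2})$.

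\smallskip
(d) \emph{Rims.} The points with $E\ne0$ that (a) does not cover lie at the outer rim of a ridge or at the inner rim of a valley. For a ridge, let $s$ be $x_1$ measured from the midpoint of its top, and put $t=|y|-L+1$ and $\tilde w=w$. For a valley, measure $s$ from its midpoint, and put $t=M+2-|y|$ and $\tilde w=M-w$. In both cases,
\[
\tilde w=\min\{\widetilde W(s),\varphi(t-1)\}\qquad\text{for } s\in[s_-,s_+],\ t\ge0 .
\]
Here $\widetilde W$ increases from $0$ at $s_-$ to $M$, equals $M$ on $[-\eta/2,\eta/2]$, and decreases to $0$ at $s_+$. The uncovered points lie in the sets
\[
\mathcal F=\big([s_-,s_+]\times[0,M+1]\big)\setminus\big((-\eta/2,\eta/2)\times[0,1)\big).
\]
Let $\tilde\zeta(s,t)$ be a smooth cutoff that equals one near $\mathcal F$ and is supported within distance $\eta/4$ of it. Put
\[
\widetilde Z=-\Big(\frac L{|y|}\Big)^{d-2}\tilde\zeta\,\one_{\{t>0\}}\frac{s\eo+t\nabla t}{s^2+t^2}.
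\]
The support avoids both $(s,t)=0$ and the axis $y=0$. The planar field $(s,t)/(s^2+t^2)$ is divergence-free and tangent to $\{t=0\}$, and the factor $|y|^{2-d}$ cancels the cylindrical volume element. Thus the divergence of $\widetilde Z$ comes only from $\nabla\tilde\zeta$. It follows that $\widetilde Z$ is admissible, with flux $O(L^{d-2})$.

Almost everywhere on $\mathcal F$, the gradient of $\tilde w$ is either $\widetilde W'\eo$, where $-s\widetilde W'\ge\frac\eta2|\widetilde W'|$, or $-\nabla t$, where $t\ge1$. Hence $\widetilde Z\cdot\nabla\tilde w\ge c|E|^2$ on $\mathcal F$, with $c>0$ independent of $L$. On the rest of the support, $E=0$. We take $\widetilde Z/c$ for each ridge and $-\widetilde Z/c$ for each valley. These fields vanish for $4<|y|<L-1$, and hence on $R$.

\smallskip
The sum of the fields in (a)--(d) satisfies \eqref{Xi}. Its flux is at most
\[
nv_0L^{d-1}\Big(K+3+\eta-\tfrac12(1-\eta)\mu j+O(L^{-1/2})\Big),
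\]
which is negative for large $L$ by \eqref{gain}. Adding a positive multiple of the field of one falling slope makes the flux zero and preserves \eqref{Xi}. The divergence of the resulting field has integral zero over $U_M$. Since the field has compact support, the same is true over $U_0$. By (F2), we can remove the divergence with corrections supported in $U_M$ and $U_0$. These sets do not meet $R$, and $E=0$ on them, so \eqref{Xi} still holds.
\end{proof}

\subsection{The State outside the Cells}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Fix $L$ so large that Lemmas~\ref{lem:cells} and~\ref{lem:flux} apply. Put $\ell=\|F\|$, which is positive because $\int F\cdot E=\int q_0|E|^2>0$. Let $r$ be the minimum of $1$, $\ell/4$, and the numbers $r_D$ of the finitely many cells. It suffices to prove (i)--(iii) for $0<\tau<1$ with errors $C\tau$, where $C$ is independent of $\tau$.

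Let $R^c=\R^d\setminus\overline R$ and $\xi=(\Xi-E)\one_{R^c}$. Then $\xi\cdot E\ge0$. Using $F=q_0E-\Sigma$, \eqref{u0}, and \eqref{Xi}, one checks on each of $R^+$, $R^-$, and $R^c$ that
\begin{equation}\label{balance}
p_0F+\one_R\,(q_0-p_0)\nabla u_0+\xi=\Xi-\Sigma .
\end{equation}
We will approximate $\xi$ by a product $(q-p)\nabla u_*$, with a small difference of coefficients and a large gradient.

Let $\xi'$ be a field that is constant on each of finitely many disjoint closed cubes in $R^c$ and vanishes elsewhere. We can choose it arbitrarily close to $\xi+\tau E$ in $L^2(R^c)^d$. Put
\[
\mathcal N=\{x\in R^c\mid\xi'\cdot E<\tfrac\tau2|E|^2\}.
\]
On $\mathcal N$ we have $E\ne0$ and $|\xi'-\xi-\tau E|\ge\frac\tau2\min\alpha$. Hence $|\mathcal N|\to0$ as the approximation improves.

Choose $u_*\in C_c^\infty(\R^d)$ that equals $u_0$ on $R$ and has gradient $-(2\mu/\tau)\xi'$ on the cubes. This is possible because the closed cells and the cubes are disjoint compact sets. Define $p$ and $q$ as follows.
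\begin{itemize}
\item On $R$, let $p=p_0$ and $q=q_0$.
\item On $\mathcal N$, let $p=q=K$ where $E\cdot\nabla u_*>0$, and $p=q=1$ elsewhere.
\item On $R^c\setminus\mathcal N$, let $q=1$. Let $p=1+\tau/(2\mu)$ on the cubes and $p=1$ elsewhere.
\end{itemize}
On $R^c$ we then have $(q-p)\nabla u_*=\xi'\one_{R^c\setminus\mathcal N}$. By \eqref{balance}, a sufficiently good choice of $\xi'$ gives
\begin{equation}\label{errors}
\mu\|E\|_{\mathcal N}\le\tau,\qquad\|pF+(q-p)\nabla u_*-(\Xi-\Sigma)\|\le C\tau .
\end{equation}

By (F1), there is $e\in C_c^\infty(\R^d)$ with $\|\nabla e-F\|\le\tau$. Put $z_*=u_*-e$, so that (i) holds. By \eqref{errors}, the fields
\[
qE-\nabla e\qquad\text{and}\qquad q\nabla u_*-p\nabla z_*=p\nabla e+(q-p)\nabla u_*
\]
are within $C\tau$ of the divergence-free fields $\Sigma$ and $\Xi-\Sigma$, respectively. By (F1), they are also within $C\tau$ of two divergence-free $C_c^\infty$ fields. Let $B$ be an open ball that contains the supports of these two fields and of $w$, $u_*$, $z_*$, $p-1$, and $q-1$. Then (ii) holds, and
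\begin{equation}\label{adj}
\Big|\int_B(qE-\nabla e)\cdot\nabla v\Big|\le C\tau\|\nabla v\|_B,\quad\text{for every } v\in H^1(B).
\end{equation}

Let $b$ and $v$ be as in (iii), and put $h=b-q$. Testing their equation with $w$ gives
\[
\int_BqE\cdot\nabla v+\tfrac14\|\nabla v\|_B^2=\int_B\Big(-hE\cdot(\nabla u_*+\nabla v)+\tfrac14|\nabla v|^2\Big).
\]
By Lemma~\ref{lem:barrier}, each cell contributes a nonnegative amount to the right-hand side. Outside the cells, the integrand is at least $-hE\cdot\nabla u_*-h^2|E|^2$.

At a point of $R^c\setminus\mathcal N$ with $E\ne0$ we have $\xi'\ne0$, so the point lies in a cube and $E\cdot\nabla u_*\le-\mu|E|^2$. Since $0\le h\le\mu$ on $R^c\setminus\mathcal N$, the integrand is nonnegative on this set. On $\mathcal N$, the choice of $q$ gives $-hE\cdot\nabla u_*\ge0$, so the contribution is at least $-\mu^2\|E\|_{\mathcal N}^2\ge-\tau$. Together with \eqref{adj} and $r\le1$, this proves (iii).
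\end{proof}

\section{Spurious Minimizers above the Threshold}\label{sec:above}

We now place small copies of the construction in $\Omega$.

\begin{theorem}\label{thm:above}
Let $d\ge2$, $K>9$, and $N\ge1$. For either boundary condition, there exist $a^\dagger\in A\cap C^\infty(\overline\Omega)$ with $c_1<a^\dagger<c_2$, a function $z\in C_c^\infty(\Omega)$, a number $\beta>0$, and pairwise disjoint $L^1$-compact sets $A_S\subset A$, indexed by the $2^N-1$ nonempty sets $S\subset\{1,\dots,N\}$, such that the following holds for the exact data $(T(a^\dagger,z,\cdot),z)$.
\begin{enumerate}
\item We have $J(a^\dagger)=0$, and $J\ge3\beta$ on each $A_S$.
\item Every $L^1$-lower semicontinuous $\widetilde J:A\to\R$ with $\sup_A|\widetilde J-J|\le\beta$ has, in each $A_S$, an $L^1$-local minimizer over $A$ that is not global.
\item Some sublevel set of $J$ in $A$ is disconnected in $L^1$.
\end{enumerate}
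\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:trap} with a small $\tau$ to be chosen below. Mollify $p$ and $q$, and form the same convex combination of each with the constant $(1+K)/2$. This gives smooth $\hat p,\hat q:\R^d\to(1,K)$, equal to a common constant outside a compact subset of $B$, with
\[
\|(\hat p-p)\nabla z_*\|\le\tau,\qquad\|(\hat q-q)\nabla u_*\|\le\tau .
\]

Choose disjoint balls $B_i=x^i+\rho B\Subset\Omega$ for $i=1,\dots,N$. Transfer the coefficients to $B_i$ by composition with $(x-x^i)/\rho$. Transfer $u_*$ and $z_*$ in the same way, with the additional factor $\rho^{1-d/2}$. We denote the copies by $p_i,q_i,\hat p_i,\hat q_i,u_i,z_i$. This scaling preserves $L^2$ norms of gradients, and hence the last two bounds and all assertions of the proposition.

For $S\subset\{1,\dots,N\}$, put
\[
u_S=\sum_{i\in S}u_i+\sum_{i\notin S}z_i .
\]
On $B_i$, let $q_S=q_i$ if $i\in S$ and $q_S=p_i$ otherwise. Outside the balls, let $q_S=1$. Define the smooth function $\hat q_S$ in the same way from $\hat q_i$, $\hat p_i$, and their common constant. Put
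\[
a_S=(c_1+\epsilon)\hat q_S-\epsilon,\qquad a^\dagger=a_\emptyset,\qquad z=u_\emptyset .
\]
For fixed $\tau$ we have $\TV(a_S)=O(\rho^{d-1})$. We take $\rho$ so small that all $a_S$ belong to $A$. Below, $C$ is independent of $\tau$ and $\rho$.

For $a\in A$, put $b=(a+\epsilon)/(c_1+\epsilon)$. By \eqref{state},
\[
\int_\Omega b\nabla u(a)\cdot\nabla\phi=\int_\Omega\hat q_\emptyset\nabla z\cdot\nabla\phi,\quad\text{for every }\phi\in V.
\]
Define $v_S(a)\in V$, with mean zero in the Neumann case, by
\[
\int_\Omega b\nabla(u_S+v_S(a))\cdot\nabla\phi=\int_\Omega q_S\nabla u_S\cdot\nabla\phi,\quad\text{for every }\phi\in V.
\]
Since $b\ge1$, the energy estimate and Proposition~\ref{prop:trap}(ii) give
\begin{equation}\label{close}
\|\nabla(u(a)-u_S-v_S(a))\|\le2N\tau,\qquad\|\nabla v_S(a_S)\|\le N\tau .
\end{equation}
As in Lemma~\ref{lem:std}, the map $v_S$ is continuous for the $L^1$ topology. Therefore
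\[
A_S=\{a\in A\mid\|\nabla v_S(a)\|\le r\}
\]
is compact, and the subset $O_S$ on which the inequality is strict is open in $A$. For small $\tau$ we have $a_S\in O_S$. For $S\ne S'$ we have $\|\nabla(u_S-u_{S'})\|\ge\ell-\tau\ge4r-\tau$. By \eqref{close}, the sets $A_S$ are therefore disjoint for small $\tau$.

Let $a\in A_S$ and $v=v_S(a)$. By \eqref{close} and Proposition~\ref{prop:trap}(i),
\[
\Big|J(a)-\tfrac12|S|\ell^2-\sum_{i\in S}\int_{B_i}\nabla(u_i-z_i)\cdot\nabla v-\tfrac12\|\nabla v\|^2\Big|\le C\tau .
\]
We apply Proposition~\ref{prop:trap}(iii) on each $B_i$ with $i\in S$, and we use \eqref{close} for $a_S$. This yields
\begin{equation}\label{well}
J(a)\ge\tfrac12|S|\ell^2+\tfrac14\|\nabla v_S(a)\|^2-C\tau,\qquad J(a_S)\le\tfrac12|S|\ell^2+C\tau .
\end{equation}
Put $\beta=r^2/16$, and require in addition that $2C\tau\le\beta$. Then (i) follows, and
\begin{equation}\label{rim}
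J\ge J(a_S)+3\beta\quad\text{on } A_S\setminus O_S .
\end{equation}

Let $S\ne\emptyset$ and let $\widetilde J$ be as in (ii). It attains its minimum over $A_S$. By \eqref{rim}, it does so in $O_S$, and hence at an $L^1$-local minimizer over $A$. The value there is at least $2\beta$, whereas $\widetilde J(a^\dagger)\le\beta$. This proves (ii).

Finally, the set $\{J\le J(a_S)\}$ meets $O_S$, contains $a^\dagger\notin A_S$, and misses $A_S\setminus O_S$. This proves (iii).
\end{proof}

\begin{remark}
The lower bound in \eqref{well} holds for all measurable $a$ with $c_1\le a\le c_2$ and $\|\nabla v_S(a)\|\le r$. Thus $J$ also has a disconnected sublevel set when the total variation constraint is dropped. That constraint serves only to ensure that the local infima are attained.
\end{remark}

Theorems~\ref{thm:below} and~\ref{thm:above} together give the threshold.

\begin{corollary}\label{cor:main}
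Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $0\le c_1<c_2$, $0<c_3<\infty$, $\epsilon\ge0$, and $c_1+\epsilon>0$. For either boundary condition, the following are equivalent.
\begin{enumerate}
\item $c_2+\epsilon\le9(c_1+\epsilon)$.
\item For all exact data, every $L^\infty$-local minimizer of $J$ on $A$ is global.
\item For all exact data, every $L^1$-local minimizer of $J$ on $A$ is global.
\item For all exact data, every sublevel set of $J$ in $A$ is connected in $L^1$.
\end{enumerate}
\end{corollary}

The stability in Theorem~\ref{thm:above} lets us follow the spurious minimizers through the limit process of \cite{CKST}.

\begin{corollary}\label{cor:fail}
Let $d\ge2$ and $c_2>9c_1>0$. There are exact data $(m,z)$, given by a source term and a measurement in $C_c^\infty(\Omega)$, with the following property. Let the loads and measurements $(m_n,z_n)$ converge to $(m,z)$ in $V^*\times V$, let $\epsilon_n,\kappa_n\ge0$ tend to zero, and let $J_n$ be the OLS objective for $(m_n,z_n,\epsilon_n)$. Then, for large $n$, there are $L^1$-local minimizers $a_n$ of $J_n+\kappa_n\TV$ on $A$ such that no $L^1$-accumulation point of $\{a_n\}$ is a global minimizer of the unregularized OLS problem.
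\end{corollary}

\begin{proof}
Take the data from Theorem~\ref{thm:above} with $\epsilon=0$ and $N=1$. The source term is $-\dv(a^\dagger\nabla z)$. By \eqref{state}, the perturbed states satisfy
\[
c_1\|\nabla(u_n(a)-u(a))\|\le\|m_n-m\|_{V^*}+\epsilon_n\|\nabla(z_n-u(a))\| .
\]
Since $u(a)$ and $\TV(a)$ are bounded on $A$, the lower semicontinuous functionals $J_n+\kappa_n\TV$ converge to $J$ uniformly on $A$. For large $n$ they have local minimizers in the compact set $A_{\{1\}}$, on which $J\ge3\beta>0=\min_AJ$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For scalar diffusion with the misfit measured in the gradient norm, the regularization \eqref{RVP} can do more than make the forward problem uniquely solvable. A fixed $\epsilon>(c_2-9c_1)/8$ turns the optimality system into a convergent method for attainable data. For coefficients that may vanish, the critical value is $c_2/8$. No smaller value excludes spurious minimizers for all exact data, on any bounded Lipschitz domain of dimension at least two.

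The counterexamples are worst-case ones. Their source terms change sign and vary on fine scales, and we make no claim about the threshold for a prescribed load or in dimension one. At $K=9$ we have excluded spurious local minimizers, but not all non-optimal stationary points.

\end{document}
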